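\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\T}{\top}
\newcommand{\mL}{\bm{L}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\mSig}{\bm{\Sigma}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vone}{\bm{1}}
\newcommand{\cC}{\mathcal{C}}
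\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_r}
\renewcommand{\phi}{\varphi}
\renewcommand{\rho}{\varrho}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Rounding Randomized Switching for All Demands at Once:\\ Bicriteria Spectral Network Design at Every Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to close edges of a weighted, undirected graph, within a budget, so that the resulting connected network meets a spectral specification. A specification is any convex, monotone condition on the Laplacian pseudoinverse that has an efficient separation oracle. Examples are bounds on algebraic connectivity, on the Kirchhoff index, on all pairwise effective resistances, and on the congestion of fixed or random demands, in any combination. Suppose that some distribution of configurations meets the specification on average, at expected cost $k$. We give a deterministic polynomial-time algorithm that finds one configuration meeting it within a factor $1+\alpha$, at cost $k\cdot\exp(O(\sqrt{\log m\log\log m}))\log^4(2W)/\alpha^2$. Here $m$ is the number of edges and $W$ is the ratio of the largest weight to the smallest. Earlier spectral rounding theorems pay for a number of extra edges proportional to the number of nodes; our bound has no such term. Under the Exponential Time Hypothesis, the overhead is optimal up to a factor $O(\log\log m)$ in the exponent, already for algebraic connectivity and for the Kirchhoff index of unweighted graphs.
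\end{abstract}

\section{Introduction}

Let $G=(N,E,\bm w)$ be a connected undirected multigraph with $n$ nodes and $m$ edges. The weights are positive, and the ratio of the largest to the smallest is $W$. Closing edge $e$ has an integer cost $c_e\ge0$. A \emph{configuration} is a connected spanning edge set $S\subseteq E$, and $\mL_S$ is its Laplacian with the original weights. For demands $\vd\perp\vone$, Talkington, Ostrovskii, and Molzahn~\cite{TOM} pose a reconfiguration program which, when their target and model Laplacians agree, reads
\begin{align*}
\mathcal P(\vd):\qquad \min_S\quad&\vd^\T\mL_S^\dagger\vd \tag{Congestion}\\
\text{s.t.}\quad&\lambda_2(\mL_S)\ge\lambda_\star \tag{Connectivity}\\
&c(S)\le k. \tag{Budget}
\end{align*}
In their setting a connected backbone is free and every other edge costs one.

Congestion and connectivity are both controlled by the matrix $\mX=\mL_S^\dagger$. The same holds for many design criteria:
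\begin{enumerate}
\item the \emph{expected congestion} $\tr(\mSig\mX)$ of a random demand with second moment $\mSig$, which includes a fixed demand and the Kirchhoff index $n\tr\mX$;
\item the \emph{worst-case congestion} over an ellipsoid of demands, which includes $1/\lambda_2(\mL_S)$ and constraints $\mL_S\succeq\mM$ with $\mM\succeq0$;
\item the \emph{effective resistances} between all pairs of nodes.
\end{enumerate}
Upper bounds on such criteria confine $\mX$ to a convex set $\cC$ that is closed downward in the semidefinite order. Our main result, Theorem~\ref{thm:main}, applies to every such set with a polynomial-time separation oracle. If a random configuration $S_\star$ has $\E c(S_\star)\le k$ and $\E\mL_{S_\star}^\dagger\in\cC$, then for any $\alpha\in(0,1]$ we find in polynomial time a configuration $S$ with
\begin{equation}\label{eq:Lambda}
\mL_S^\dagger\in(1+\alpha)\,\cC,\qquad c(S)\le\frac{\Lambda k}{\alpha^2},\qquad
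\Lambda=\exp\big(O(\sqrt{\log m\log\log m})\big)\log^4(2W).
\end{equation}
The algorithm is not told the distribution of $S_\star$. For polynomially bounded weights, $\Lambda=m^{o(1)}$. Theorem~\ref{thm:hard} shows that, under the Exponential Time Hypothesis (ETH), an overhead of $\exp(\Omega(\sqrt{\log m/\log\log m}))$ is necessary.

\subsection{Motivation}

The proposal of~\cite{TOM} is to design a distribution of configurations and then draw from it. Their algorithm optimizes the mean Laplacian $\E\mL_S$ and samples edges independently. Its guarantee is informative when $\lambda_2(\E\mL_S)\gtrsim w_{\max}\log n$, which requires $\Omega(n\log n)$ closed edges. An operator usually wants to close only a few.

For small budgets the mean Laplacian is a poor guide, as the following variant of the examples in~\cite{Chan} shows. Take a free star with $t+1$ leaves and weights $t^{-4}$. Join the leaves by a path of $t$ edges of unit weight and unit cost, and send one unit between the ends of the path. Closing each path edge with probability $1/t$ has expected cost one, and the mean Laplacian predicts congestion at most $t^2$. Yet every configuration of cost less than $t$ has congestion at least $t^3$.

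We therefore describe a distribution by its \emph{mean pseudoinverse} $\E\mL_S^\dagger$, which records the true expected congestion of every demand. Optimizing over these matrices is NP-hard. However, given a target matrix, we can efficiently do one of two things: find a single configuration that nearly attains the target for all demands at once, or prove that no distribution within the budget attains it (Theorem~\ref{thm:round}).

\paragraph{Applications of interest.}
With the overhead in~\eqref{eq:Lambda}, we solve $\mathcal P(\vd)$ within a factor $1+\alpha$ in both congestion and connectivity, with or without a backbone. The same holds for maximizing algebraic connectivity by adding $k$ edges from a candidate list~\cite{GB}, and for minimizing the Kirchhoff index~\cite{GBS} in that way. The candidate list, the weights, and the costs are arbitrary. Line flow limits are not monotone in $\mL_S^\dagger$, and we do not treat them.

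\subsection{Related work}

\paragraph{Graph algorithms.}
Edge addition is NP-hard for algebraic connectivity~\cite{Mosk} and for the Kirchhoff index~\cite{KA}. For the former, Kolla, Makarychev, Saberi, and Teng~\cite{KMST} use $O(k)$ reweighted edges to reach $\Omega(\lambda_{\rm opt}^2/d_{\max})$, where $d_{\max}$ bounds the degrees. The resulting ratio deteriorates as $\lambda_{\rm opt}$ decreases. For the Kirchhoff index and the resistance diameter, Yalamanchili and Bhaskara~\cite{YB} give constant-factor bicriteria guarantees, with an additive term for the former. They assume unit weights and that \emph{every} missing edge may be added. Chan, Lau, Schild, Wong, and Zhou~\cite{Chan} give an $8$-approximation for one effective resistance with unit weights and costs. For general weights they prove hardness $2-\epsilon$ under the small-set expansion conjecture, and ask whether a constant factor is achievable. Restricting configurations to spanning trees gives a different problem, which is hard within $n^{1-\epsilon}$~\cite{WBHK}.

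\paragraph{Spectral graph theory and randomized algorithms.}
Rounding methods from experimental design give $(1+\epsilon)$-approximations once the budget allows $\Omega(n/\epsilon^2)$ edges~\cite{ALSW}, or about $n/\epsilon$ edges for the Kirchhoff index~\cite{NST}. The closest work in scope is that of Lau and Zhou~\cite{LZ}. They round any fractional Laplacian to an unreweighted subgraph that dominates it, losing a factor $1+\epsilon$ and an additive $O(n\max_ec_e/\epsilon)$ in cost. For large budgets these results are stronger than ours. Our bound is aimed at budgets for which the additive term dominates. Graph structure is essential here: for general vectors, even sparse regression with a single target is hard with overhead $2^{\log^{1-\delta}m}$, under a standard complexity assumption~\cite{FKT}.

\paragraph{Algorithmic tools.}
Greedy selection by gain per unit cost is standard in sparse approximation~\cite{Nat} and network design~\cite{CHKS}. Searching low-stretch trees for a cycle that violates Kirchhoff's voltage law goes back to~\cite{KOSZ}, and the related minimum-ratio cycles are central to~\cite{CKL}. Our trace-power potential is a form of matrix multiplicative weights~\cite{AK}, and rounding inside the ellipsoid method follows~\cite{CFLP}. The algorithm uses tree embeddings~\cite{FRT}, and the analysis uses R\"acke's theorem~\cite{Racke}. For the lower bound, label cover was applied to undirected capacitated design in~\cite{CKLN}, and amplification by substituting a graph for its own edges appears in~\cite{KMR}.

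\section{Preliminaries}

We assume rational data, no loops, and $m\ge4$. We scale the weights so that the resistances $r_e=1/w_e$ lie in $[1,W]$. Put $\ve_{uv}=\ve_u-\ve_v$, and let $\mA$ be the incidence matrix, with row $\ve_{uv}^\T$ for each edge $e=(u,v)$. A flow $z\in\R^E$ \emph{routes} $\mA^\T z$, and is a \emph{circulation} if $\mA^\T z=0$. We write $\ip fz=\sum_er_ef_ez_e$ and $\|z\|_r^2=\ip zz$. All symmetric $n\times n$ matrices below annihilate $\vone$ and are viewed as operators on $\vone^\perp$.

The effective resistance $\rho_{uv}(S)=\ve_{uv}^\T\mL_S^\dagger\ve_{uv}$ is a metric on $N$ and is nonincreasing in $S$. Since $\ve_{uv}\ve_{uv}^\T\preceq\rho_{uv}(S)\mL_S\preceq nW\mL_S$, every configuration satisfies
\begin{equation}\label{eq:range}
\mL_E^\dagger\preceq\mL_S^\dagger\preceq mnW\,\mL_E^\dagger .
\end{equation}

\subsection{Problem formulation}

\begin{definition}[Policy]
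A \emph{$k$-policy} is a random configuration $S_\star$ with $\E c(S_\star)\le k$. Its edges may be arbitrarily correlated.
\end{definition}

\begin{definition}[Specification]\label{def:spec}
A \emph{specification} is a convex set $\cC$ of positive semidefinite matrices such that $0\preceq\mX'\preceq\mX\in\cC$ implies $\mX'\in\cC$. It is given by a polynomial-time oracle which, on a rational input, either confirms membership or returns a separating hyperplane.
\end{definition}

Let $T$ be a minimum-cost spanning tree together with all edges of cost zero. No configuration costs less than $T$. Our algorithms start from $T$ and only add edges. For $S\supseteq T$ write $c_S(B)=c(B\setminus S)$. This is at least $1$ unless $B\subseteq S$.

\begin{definition}[Gain and density]
For $\mSig\succeq0$ let $\phi_{\mSig}(S)=\tr(\mSig\mL_S^\dagger)$. The \emph{gain} of a block $B\subseteq E$ at $S$ is $\gain_{\mSig}(B)=\phi_{\mSig}(S)-\phi_{\mSig}(S\cup B)$. If $B\not\subseteq S$, its \emph{density} is $\gain_{\mSig}(B)/c_S(B)$.
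\end{definition}

\subsection{Structural properties of congestion}

Fix a factorization $\mSig=\mZ\mZ^\T$ with $\mZ\in\R^{n\times q}$, and regard the columns of $\mZ$ as $q$ demands. Voltage differences and electrical flows are then vectors in $\R^q$:
\[
\Delta_{uv}(S)=\mZ^\T\mL_S^\dagger\ve_{uv},\qquad
f^S_e=\begin{cases}w_e\Delta_{uv}(S)&e=(u,v)\in S,\\0&e\notin S.\end{cases}
\]
We write $|\cdot|$ for the Euclidean norm on $\R^q$. The factorization is used only in the analysis. The next lemma is an incremental form of the Cauchy--Schwarz bound in~\cite[Lemma~3]{TOM}.

\begin{lemma}[Small gain moves voltages little]\label{lem:cs}
For configurations $S\subseteq S'$ and nodes $u,v$,
\[
\sum_er_e|f^S_e-f^{S'}_e|^2=\phi_{\mSig}(S)-\phi_{\mSig}(S'),\qquad
|\Delta_{uv}(S)-\Delta_{uv}(S')|^2\le\rho_{uv}(S)\big(\phi_{\mSig}(S)-\phi_{\mSig}(S')\big).
\]
If $q=1$, then $\ip{f^{S'}}{z}=0$ for every circulation $z$ supported on $S'$.
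\end{lemma}
See Appendix~\ref{app:cs} for the proof.

\subsection{Two tree theorems}

\begin{fact}[\cite{FRT}, with~\cite{CCGGP} for derandomization and~\cite{Gupta} for removing Steiner points]\label{fact:frt}
Given a metric on $N$, one can compute in deterministic polynomial time a distribution over polynomially many trees with node set $N$, with the following property. If each tree edge is given its length in the metric, then the expected tree distance of every pair is at most $O(\log n)$ times its distance in the metric.
\end{fact}

\begin{fact}[\cite{Racke}]\label{fact:racke}
For every connected capacitated graph on at most $n$ nodes there is a capacitated tree, whose leaves are the nodes of the graph, with the following properties. Every multicommodity demand that is routable in the graph is routable in the tree. Every multicommodity demand that is routable in the tree is routable in the graph with capacities multiplied by $\gamma=O(\log^3n)$, where $\gamma\ge1$.
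\end{fact}

\section{Main Results}

\subsection{Approximation primitives}

The central task is to find a block of nearly maximum density, for a matrix $\mSig$ of any rank. Single edges do not suffice, since a useful block may be a long path or a deeply nested arrangement of paths. We assemble blocks from a library of two-terminal pieces. The library does not depend on $\mSig$.

\subsubsection{Links and the cycle search}

A \emph{library} $\cU$ is a family of edge sets that contains $\emptyset$ and all singletons. A \emph{scale} is an element of a finite set $\cK$ of consecutive powers of two, which is fixed in~\eqref{eq:scales} below.

\begin{definition}[Link]
Given $S\supseteq T$ and $\cU$, a \emph{link} is a triple $(u,v,U)$ with $u\ne v$ and $U\in\cU$. Its \emph{voltage} is $\Delta_{uv}(S\cup U)$, and its \emph{length} at scale $K$ is
\[
\len_K(u,v,U)=c_S(U)/K+K\rho_{uv}(S\cup U).
\]
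Let $\dist_K^{S,\cU}$ be the shortest-path metric that the links define on $N$.
\end{definition}

The length is the cost plus the energy, per unit of flow, of sending $K$ units from $u$ to $v$ after closing $U$. Different links measure their voltages in different configurations. So the voltages around a closed walk need not sum to zero, and we will see that a large sum reveals a dense block.

\begin{algo}[$\textsc{Search}(S,\cU,\mSig)$, for $T\subseteq S\ne E$]\leavevmode
\begin{enumerate}
\item For each scale $K$, apply Fact~\ref{fact:frt} to $\dist^{S,\cU}_K$. Expand each tree edge into a fixed shortest path of links.
\item For each scale, each of its trees, and each link $(u,v,U)$, form the closed walk made of the link followed by the expanded tree path from $v$ to $u$.
\item For each interval of consecutive links in each such walk, call the union of their edge sets a \emph{candidate}. Among the candidates not contained in $S$, return one of maximum density.
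\end{enumerate}
\end{algo}

If all candidates have low density, then the current flow is close to a gradient at every scale, in the following sense. For a potential $x:N\to\R^q$ write $x(u,v)=x(u)-x(v)$.

\begin{definition}[Compatible potentials]
Potentials $(x_K)$, indexed by a set of consecutive scales, are \emph{$\eta$-compatible} with $f$ relative to $(S,\cU)$ if, whenever the potentials involved are defined,
\begin{align}
|r_ef_e-x_K(u,v)|&\le\eta\,\big(c_S(e)/K+Kr_e\big)&&\text{for all }e=(u,v)\in E,\label{eq:C1}\\
|x_{2K}(u,v)-x_K(u,v)|&\le\eta\,\dist_K^{S,\cU}(u,v)&&\text{for all }u\ne v.\label{eq:C2}
\end{align}
\end{definition}
Shrinking $S$ or $\cU$ can only increase the right-hand sides, so it preserves compatibility with a given $f$.

\begin{lemma}[Search certificate]\label{lem:search}
There is a number $\chi=O(\log^2n)$, with $\chi\ge1$ and depending only on $n$, such that the following holds. If $\textsc{Search}(S,\cU,\mSig)$ returns a block of density $\epsilon^2$, then there are potentials $(x_K)_{K\in\cK}$ that are $\chi\epsilon$-compatible with $f^S$ relative to $(S,\cU)$. They also satisfy
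\begin{equation}\label{eq:C3}
|\Delta_{uv}(S)-x_K(u,v)|\le\chi\epsilon\,K\rho_{uv}(S)\qquad\text{for all }u,v,K.
\end{equation}
\end{lemma}
See Appendix~\ref{app:search} for the proof.

\subsubsection{Building the library}

Let $D=2^{\lceil\sqrt{\log_2m\,\log_2\log_2m}\,\rceil}$, and let $h$ be the least integer with $D^h>m$. Let $\sigma$ be the least power of two such that
\begin{equation}\label{eq:sigma}
\sigma\ge170\chi^2\quad\text{and}\quad\sigma\ge\chi Q,\qquad\text{where }Q=34\log_2(\sigma D).
\end{equation}
Then $\sigma=O(\log^4m)$ and $(\sigma D)^h=m^{O(1)}$. Define
\begin{equation}\label{eq:scales}
\cK(k)=\Big\{2^i:\ i\in\mathbb Z,\ \frac{\sqrt k}{4m\sqrt{mW}}\le2^i\le(\sigma D)^h\sqrt k\Big\},\qquad
\cK=\bigcup_{1\le k\le c(E)}\cK(k).
\end{equation}
Each window $\cK(k)$ has $O(\log(mW))$ elements, and $|\cK|$ is polynomial in the input length.

\begin{algo}[$\textsc{Library}(S)$]
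Let $\cU_0$ consist of $\emptyset$ and the singletons. For $j=1,\dots,h$, start with $\cU_j=\cU_{j-1}$ and do the following for every pair $u\ne v$ and every scale $K$.
\begin{enumerate}
\item Let $S_0$ be the union of $S$ and the edge sets on a shortest $u$--$v$ path for $\dist_K^{S,\cU_{j-1}}$.
\item While $S_t\ne E$, put $S_{t+1}=S_t\cup\textsc{Search}(S_t,\cU_{j-1},\ve_{uv}\ve_{uv}^\T)$.
\item Add all the sets $S_0,S_1,\dots$ to $\cU_j$.
\end{enumerate}
Return $\cU_h$.
\end{algo}
Each round adds at most $n^2|\cK|(m+1)$ sets and reads only the stored output of the previous round. The running time is therefore polynomial.

\begin{lemma}[Compatibility bounds every gain]\label{lem:scalar}
Let $\vd\perp\vone$ be a single demand, with electrical flow $f$ on $S\supseteq T$. Let $B$ be a block with $k=c_S(B)\ge1$. If scalar potentials $(x_K)_{K\in\cK(k)}$ are $\eta$-compatible with $f$ relative to $(S,\textsc{Library}(S))$, then
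\[
\gain_{\vd\vd^\T}(B)\le\Lambda_1\eta^2k,\qquad\Lambda_1=\exp\big(O(\sqrt{\log m\log\log m})\big)\log^2(2W).
\]
\end{lemma}
The proof, in Appendices~\ref{app:cables} and~\ref{app:scalar}, writes the change in flow in base $D$. It repeatedly regroups small flows into two-terminal flows that are $D$ times larger, and shows that the library has a substitute for each. It loses a polylogarithmic factor at each of the $h$ levels, and a power of $D$ once.

\subsubsection{Dense blocks for many demands}

Lemma~\ref{lem:scalar} relies on the integrality of scalar flows. Its hypothesis, however, is a short list of linear inequalities, and these survive a Gaussian projection with a logarithmic loss. This removes any dependence on the rank of $\mSig$.

\begin{theorem}[Nearly densest block]\label{thm:block}
Let $T\subseteq S\ne E$ and $\mSig\succeq0$. In polynomial time, $\textsc{Search}(S,\textsc{Library}(S),\mSig)$ returns a block whose density $\delta$ satisfies
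\[
\gain_{\mSig}(B)\le\Lambda_0\,\delta\,c_S(B)\qquad\text{for every }B\subseteq E,
\]
where $\Lambda_0=\exp(O(\sqrt{\log m\log\log m}))\log^3(2W)$.
\end{theorem}
See Appendix~\ref{app:block} for the proof.

\subsection{Rounding for all demands at once}

\begin{algo}[$\textsc{Round}(\mX,k,\alpha)$]
Put $p=\lceil3\ln(n)/\alpha\rceil$, $\Psi(S)=\tr\big[(\mX^\dagger\mL_S^\dagger)^p\big]$, and $S=T$. While $\Psi(S)>(1+\alpha)^p$, repeat the following.
\begin{enumerate}
\item Put $\mSig=(\mX^\dagger\mL_S^\dagger)^{p-1}\mX^\dagger$. Compute a block $B$ of density $\delta$ by Theorem~\ref{thm:block}.
\item If $\Lambda_0\delta k<\alpha\Psi(S)/4$, stop and return $\mSig$. Otherwise replace $S$ by $S\cup B$.
\end{enumerate}
When the loop ends, return $S$.
\end{algo}

\begin{theorem}[Round or separate]\label{thm:round}
Let $\mX\succeq\mL_E^\dagger$, $k\ge c(T)$, and $\alpha\in(0,1]$. In time polynomial in the input length and $1/\alpha$, \textsc{Round} returns one of the following:
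\begin{enumerate}
\item[(i)] a configuration $S$ with $\mL_S^\dagger\preceq(1+\alpha)\mX$ and $c(S)\le\Lambda k/\alpha^2$, where $\Lambda$ is as in~\eqref{eq:Lambda};
\item[(ii)] a matrix $\mSig\succeq0$ with $\tr(\mSig\mX)<\tr(\mSig\,\E\mL_{S_\star}^\dagger)$ for every $k$-policy $S_\star$.
\end{enumerate}
In particular, outcome (i) occurs whenever $\mX\succeq\E\mL_{S_\star}^\dagger$ for some $k$-policy.
\end{theorem}
See Appendix~\ref{app:round} for the proof.

\subsection{End-to-end guarantee}

Outcome (ii) is a cutting plane, so the ellipsoid method can search for the target $\mX$. Below, the constant hidden in $\Lambda$ may be larger than in Theorem~\ref{thm:round}.

\begin{theorem}[Spectral design at every budget]\label{thm:main}
Let $\cC$ be a specification, $k\ge0$, and $\alpha\in(0,1]$. A deterministic algorithm, running in time polynomial in the input length and $1/\alpha$, either returns a configuration $S$ with
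\[
\mL_S^\dagger\in(1+\alpha)\,\cC\qquad\text{and}\qquad c(S)\le\Lambda k/\alpha^2,
\]
or correctly reports that no $k$-policy has $\E\mL_{S_\star}^\dagger\in\cC$.
\end{theorem}

\begin{corollary}\label{cor:apps}
Let $S_\star$ be any (unknown) configuration of cost at most $k$. For each of the following goals, a configuration $S$ of cost $O(\Lambda k/\alpha^2)$ that achieves it can be found in time polynomial in the input length and $1/\alpha$.
\begin{enumerate}
\item \emph{Algebraic connectivity:} $\lambda_2(\mL_S)\ge\lambda_2(\mL_{S_\star})/(1+\alpha)$.
\item \emph{Expected congestion and Kirchhoff index:} $\phi_{\mSig}(S)\le(1+\alpha)\phi_{\mSig}(S_\star)$, for a given $\mSig\succeq0$.
\item \emph{The program $\mathcal P(\vd)$:} $\vd^\T\mL_S^\dagger\vd\le(1+\alpha)\vd^\T\mL_{S_\star}^\dagger\vd$ and $\lambda_2(\mL_S)\ge\lambda_\star/(1+\alpha)$, provided $\lambda_2(\mL_{S_\star})\ge\lambda_\star$.
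\item \emph{Resistance and domination requirements:} $\rho_{uv}(S)\le(1+\alpha)R_{uv}$ for all $u,v$, and $\mL_S\succeq\mM/(1+\alpha)$. Here $R_{uv}$ and $\mM\succeq0$ are given, and $S_\star$ satisfies these requirements with $\alpha=0$.
\end{enumerate}
\end{corollary}
Both statements are proved in Appendix~\ref{app:main}.

\section{Hardness Results}

Call an algorithm a \emph{$\beta$-bicriteria approximation} if it returns a configuration of cost at most $\beta k$ whose objective is within a factor $\beta$ of the best one of cost at most $k$. This allows far more error in the objective than Corollary~\ref{cor:apps} does.

\begin{theorem}[Lower bound on the overhead]\label{thm:hard}
Consider unit-weight graphs in which a spanning tree is free and every other edge costs one. Let the objective be the algebraic connectivity, the Kirchhoff index, or the congestion of a demand $\ve_{st}$.
\begin{enumerate}
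\item Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $\beta$-bicriteria approximation for any constant $\beta$.
\item Under ETH, there is a constant $c_0>0$ such that there is none with $\beta=\exp(c_0\sqrt{\log m/\log\log m})$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:hard} for the proof. Thus, unless $\mathrm P=\mathrm{NP}$, constant-factor guarantees for the Kirchhoff index do not extend to restricted candidate lists, and the weighted problem of~\cite{Chan} has no constant-factor approximation.

\section{Conclusion}

For convex, monotone spectral criteria with a separation oracle, one efficiently computable configuration nearly matches the best distribution of configurations, at the budget overhead~\eqref{eq:Lambda}. For fixed $\alpha$ and polynomially bounded weights, and assuming ETH, the best overhead achievable in polynomial time is $\exp((\log m)^{1/2\pm o(1)})$. The running time of our algorithm is a large polynomial, and we have not implemented it. Two questions remain: whether the guarantee can be reached in almost-linear time, and whether it extends to objectives whose target Laplacian differs from the model Laplacian.

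\begin{thebibliography}{99}
\small
\bibitem{ALSW} {\sc Z.~Allen-Zhu, Y.~Li, A.~Singh, and Y.~Wang}, {\em Near-optimal discrete optimization for experimental design: a regret minimization approach}, Math. Program., 186 (2021).
\bibitem{AK} {\sc S.~Arora and S.~Kale}, {\em A combinatorial, primal-dual approach to semidefinite programs}, in STOC, 2007.
\bibitem{ALMSS} {\sc S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy}, {\em Proof verification and the hardness of approximation problems}, J. ACM, 45 (1998).
\bibitem{CFLP} {\sc R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips}, {\em Strengthening integrality gaps for capacitated network design and covering problems}, in SODA, 2000.
\bibitem{CKLN} {\sc D.~Chakrabarty, R.~Krishnaswamy, S.~Li, and S.~Narayanan}, {\em Capacitated network design on undirected graphs}, in APPROX, 2013.
\bibitem{Chan} {\sc P.~H. Chan, L.~C. Lau, A.~Schild, S.~C. Wong, and H.~Zhou}, {\em Network design for $s$-$t$ effective resistance}, arXiv:1904.03219, 2019.
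\bibitem{CCGGP} {\sc M.~Charikar, C.~Chekuri, A.~Goel, S.~Guha, and S.~Plotkin}, {\em Approximating a finite metric by a small number of tree metrics}, in FOCS, 1998.
\bibitem{CHKS} {\sc C.~Chekuri, M.~T. Hajiaghayi, G.~Kortsarz, and M.~R. Salavatipour}, {\em Approximation algorithms for nonuniform buy-at-bulk network design}, SIAM J. Comput., 39 (2010).
\bibitem{CKL} {\sc L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva}, {\em Maximum flow and minimum-cost flow in almost-linear time}, in FOCS, 2022.
\bibitem{FRT} {\sc J.~Fakcharoenphol, S.~Rao, and K.~Talwar}, {\em A tight bound on approximating arbitrary metrics by tree metrics}, J. Comput. Syst. Sci., 69 (2004).
\bibitem{Feige} {\sc U.~Feige}, {\em A threshold of $\ln n$ for approximating set cover}, J. ACM, 45 (1998).
\bibitem{FKT} {\sc D.~Foster, H.~Karloff, and J.~Thaler}, {\em Variable selection is hard}, in COLT, 2015.
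\bibitem{GB} {\sc A.~Ghosh and S.~Boyd}, {\em Growing well-connected graphs}, in IEEE CDC, 2006.
\bibitem{GBS} {\sc A.~Ghosh, S.~Boyd, and A.~Saberi}, {\em Minimizing effective resistance of a graph}, SIAM Review, 50 (2008).
\bibitem{GLS} {\sc M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver}, {\em Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{Gupta} {\sc A.~Gupta}, {\em Steiner points in tree metrics don't (really) help}, in SODA, 2001.
\bibitem{IPZ} {\sc R.~Impagliazzo, R.~Paturi, and F.~Zane}, {\em Which problems have strongly exponential complexity?}, J. Comput. Syst. Sci., 63 (2001).
\bibitem{KMR} {\sc D.~Karger, R.~Motwani, and G.~Ramkumar}, {\em On approximating the longest path in a graph}, Algorithmica, 18 (1997).
\bibitem{KOSZ} {\sc J.~A. Kelner, L.~Orecchia, A.~Sidford, and Z.~A. Zhu}, {\em A simple, combinatorial algorithm for solving SDD systems in nearly-linear time}, in STOC, 2013.
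\bibitem{KMST} {\sc A.~Kolla, Y.~Makarychev, A.~Saberi, and S.-H. Teng}, {\em Subgraph sparsification and nearly optimal ultrasparsifiers}, in STOC, 2010.
\bibitem{KA} {\sc R.~E. Kooij and M.~A. Achterberg}, {\em Minimizing the effective graph resistance by adding links is NP-hard}, Oper. Res. Lett., 51 (2023).
\bibitem{LZ} {\sc L.~C. Lau and H.~Zhou}, {\em A spectral approach to network design}, in STOC, 2020.
\bibitem{Mosk} {\sc D.~Mosk-Aoyama}, {\em Maximum algebraic connectivity augmentation is NP-hard}, Oper. Res. Lett., 36 (2008).
\bibitem{Nat} {\sc B.~K. Natarajan}, {\em Sparse approximate solutions to linear systems}, SIAM J. Comput., 24 (1995).
\bibitem{NST} {\sc A.~Nikolov, M.~Singh, and U.~Tantipongpipat}, {\em Proportional volume sampling and approximation algorithms for A-optimal design}, arXiv:1802.08318, 2018.
\bibitem{Racke} {\sc H.~R\"acke}, {\em Minimizing congestion in general networks}, in FOCS, 2002.
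\bibitem{Raz} {\sc R.~Raz}, {\em A parallel repetition theorem}, SIAM J. Comput., 27 (1998).
\bibitem{TOM} {\sc S.~Talkington, D.~M. Ostrovskii, and D.~K. Molzahn}, {\em Efficient network reconfiguration by randomized switching}, arXiv:2510.24458, 2025.
\bibitem{WBHK} {\sc C.~Wallisch, A.~Benigni, C.~Hartmann, and L.~Kellerhals}, {\em Approximability of electrical distribution network reconfiguration for general graphs}, arXiv:2607.07600, 2026.
\bibitem{YB} {\sc P.~Yalamanchili and A.~Bhaskara}, {\em Graph augmentation for minimizing effective resistances using column subset selection}, arXiv:2612.12105, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:cs}}\label{app:cs}

\begin{proof}
Both displayed claims add over the columns of $\mZ$, so assume $\mZ=\vd$ is one column. By Ohm's law, for any configuration $U$ and any flow $z$ supported on $U$,
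\[
\ip{f^U}{z}=(\mA^\T z)^\T\mL_U^\dagger\vd .
\]
This proves the claim about circulations. It also gives $\|f^S\|_r^2=\phi_{\mSig}(S)$ and $\ip{f^{S'}}{f^S}=\|f^{S'}\|_r^2=\phi_{\mSig}(S')$, and the equality follows. Let $F$ be the unit electrical flow from $u$ to $v$ in $S$. Then $\|F\|_r^2=\rho_{uv}(S)$ and $\Delta_{uv}(S)-\Delta_{uv}(S')=\ip{f^S-f^{S'}}{F}$. Cauchy--Schwarz gives the inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}

\begin{proof}
Every candidate $B$ satisfies $\gain_{\mSig}(B)\le\epsilon^2c_S(B)$. All singletons are candidates.

\emph{Closed walks.} Fix a scale $K$ and one of its closed walks, which has at most $n^2$ links. For an interval $I$ of the walk, let $U_I$ be the union of its edge sets and $\len(I)$ the sum of its lengths. Let $\Delta_I$ and $\rho_I$ be the voltage difference and the effective resistance between the two ends of $I$ in $S\cup U_I$. The cost $c_S(U_I)$ and the resistance $\rho_I$ are at most the corresponding sums over the links of $I$.

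Split $I$ into consecutive halves $I_1,I_2$. In $S\cup U_I$, the voltage across $I$ is the sum of the voltages across the halves. Apply Lemma~\ref{lem:cs} to $S\cup U_{I_i}\subseteq S\cup U_I$. The drop in $\phi_{\mSig}$ between these two sets is at most $\gain_{\mSig}(U_I)$, so
\[
|\Delta_I-\Delta_{I_1}-\Delta_{I_2}|\le\sum_{i=1}^2\epsilon\sqrt{c_S(U_I)\rho_{I_i}}
\le\sum_{i=1}^2\frac\epsilon2\Big(\frac{c_S(U_I)}K+K\rho_{I_i}\Big)\le\epsilon\len(I).
\]
Halve recursively, starting from the whole walk, for which $\Delta_I=0$. The intervals at each depth are disjoint. Hence the sum of the link voltages has norm at most $\epsilon\lceil2\log_2n\rceil$ times the length of the walk.

\emph{Potentials.} For each tree $\tau$ at scale $K$, define $x^\tau$ so that $x^\tau(u,v)$ is the sum of the link voltages along the expanded tree path from $u$ to $v$. Let $\dist_\tau(u,v)$ be the length of that path. For every link $(u,v,U)$ we have shown
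\[
|\Delta_{uv}(S\cup U)-x^\tau(u,v)|\le\epsilon\lceil2\log_2n\rceil\big(\len_K(u,v,U)+\dist_\tau(u,v)\big).
\]
Put $x_K=\E_\tau x^\tau$. By the triangle inequality and Fact~\ref{fact:frt}, there is $\chi_0=O(\log^2n)$, with $\chi_0\ge1$, such that every link satisfies
\begin{equation}\label{eq:link}
|\Delta_{uv}(S\cup U)-x_K(u,v)|\le\chi_0\epsilon\len_K(u,v,U).
\end{equation}

Set $\chi=3\chi_0$. Taking $U=\emptyset$ in~\eqref{eq:link} gives~\eqref{eq:C3}. Applying~\eqref{eq:link} to one link at scales $K$ and $2K$, and using $\len_{2K}\le2\len_K$, gives $|x_{2K}(u,v)-x_K(u,v)|\le\chi\epsilon\len_K(u,v,U)$. Summing along a shortest path gives~\eqref{eq:C2}.

For~\eqref{eq:C1}, the link $(u,v,\{e\})$ has voltage $r_ef_e^{S\cup\{e\}}$ and length at most $c_S(e)/K+Kr_e$. By the equality in Lemma~\ref{lem:cs},
\[
r_e|f_e^S-f_e^{S\cup\{e\}}|\le\epsilon\sqrt{r_ec_S(e)}\le\tfrac\epsilon2\big(c_S(e)/K+Kr_e\big).
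\]
Adding~\eqref{eq:link} completes the proof.
\end{proof}

\subsection{The library contains a substitute for every cable}\label{app:cables}

Fix $S$, and let $\cU_0\subseteq\dots\subseteq\cU_h$ be the families built by $\textsc{Library}(S)$. Fix a scale $\kappa$ such that $(\sigma D)^h\kappa$ is also a scale, and put
\[
K_j=D^j\kappa,\qquad\mu_j=\sigma^jK_j\qquad(0\le j\le h).
\]

\begin{definition}[Cable]
A \emph{$j$-cable} $a$ has ends $u_a\ne v_a$, a flow $F^a\in\R^E$ that routes $\ve_{u_av_a}$, and a length $\ell(a)$. There are two kinds.
\begin{itemize}
\item A \emph{wire} is an edge $e$ with an orientation. Here $F^a$ is the unit flow on $e$, and $\ell(a)=c_S(e)/K_j+K_j\|F^a\|_r^2$.
\item A \emph{bundle}, for $j\ge1$, is a finite family of $(j-1)$-cables $b$ with real coefficients $t_b$ such that $\sum_bt_b\ve_{u_bv_b}=\ve_{u_av_a}$. Here $F^a=\sum_bt_bF^b$ and $\ell(a)=\sum_b|t_b|\ell(b)+K_j\|F^a\|_r^2$.
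\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cable}
Let $0\le j\le h$, and let $a$ be a $j$-cable with ends $u,v$.
\begin{enumerate}
\item[(a)] We have $\dist_K^{S,\cU_j}(u,v)\le17\sigma^j\ell(a)$ for $K=\mu_j$. If $a$ is a bundle, this holds for every scale $K\in[\mu_{j-1},\mu_j]$.
\item[(b)] Let scalar potentials on the scales in $[\mu_0,\mu_j]$ be $\eta$-compatible with some $f\in\R^E$ relative to $(S,\cU_j)$. Then
\begin{equation}\label{eq:b1}
|\ip f{F^a}-x_{\mu_j}(u,v)|\le\eta Q\sigma^j\ell(a).
\end{equation}
If $a$ is a bundle, then also
\begin{equation}\label{eq:b2}
|x_{\mu_j}(u,v)-x_{\mu_{j-1}}(u,v)|\le\tfrac12\eta Q\sigma^j\ell(a).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For a wire, $c_S(e)/\mu_j+\mu_jr_e\le\sigma^j\ell(a)$. So (a) follows from the link $(u,v,\{e\})$, and (b) follows from~\eqref{eq:C1}. This covers $j=0$. Now let $a$ be a bundle, and assume the lemma for $j-1$. Put $\mu=\mu_{j-1}$ and $\Theta=\sigma^{j-1}\ell(a)$. Summing~\eqref{eq:b1} over the cables $b$ with coefficients $t_b$ gives
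\begin{equation}\label{eq:lower}
|\ip f{F^a}-x_\mu(u,v)|\le\eta Q\Theta
\end{equation}
for any $f$ and any potentials on $[\mu_0,\mu]$ that are $\eta$-compatible with it relative to $(S,\cU_{j-1})$.

\emph{Part (a).} The coefficients $t_b$ form a unit flow from $u$ to $v$ over the cables $b$. So some $u$--$v$ path of these cables has total length at most $\ell(a)$. By induction, $\dist_\mu^{S,\cU_{j-1}}(u,v)\le17\Theta$. Consider the run $S_0,S_1,\dots$ in round $j$ of \textsc{Library} for the pair $u,v$ and the scale $\mu$. Write $\rho_t=\rho_{uv}(S_t)$. Then
\[
c_S(S_0)\le17\Theta\mu,\qquad\rho_0\le17\Theta/\mu .
\]
Fix a scale $K\in[\mu,\mu_j]$ and put $\bar\rho=16\sigma\Theta/K$. Then $\bar\rho\ge16\ell(a)/K_j\ge16\|F^a\|_r^2$. Thomson's principle gives $\rho_{uv}(E)\le\bar\rho$, so there is a first index $t_\star$ with $\rho_{t_\star}\le\bar\rho$.

Let $t<t_\star$, and let $\epsilon^2$ be the density of the block added to $S_t$. Let $f$ be the unit electrical flow from $u$ to $v$ in $S_t$, so that $\ip f{F^a}\le\sqrt{\rho_t}\,\|F^a\|_r\le\rho_t/4$. Lemma~\ref{lem:search}, with $\mZ=\ve_{uv}$, gives scalar potentials that are $\chi\epsilon$-compatible with $f$ relative to $(S_t,\cU_{j-1})$, and hence relative to $(S,\cU_{j-1})$. By~\eqref{eq:C3} and~\eqref{eq:lower},
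\[
\rho_t-\chi\epsilon\mu\rho_t\le x_\mu(u,v)\le\rho_t/4+\chi\epsilon Q\Theta .
\]
Thus $\epsilon>0$ and $1/\epsilon\le\frac43\chi(\mu+Q\Theta/\rho_t)$. The block therefore costs
\[
\frac{\rho_t-\rho_{t+1}}{\epsilon^2}\le4\chi^2(\rho_t-\rho_{t+1})\Big(\mu^2+\frac{Q^2\Theta^2}{\rho_t^2}\Big).
\]
We have $\sum_{t<t_\star}(\rho_t-\rho_{t+1})/\rho_t^2\le2/\bar\rho$. Indeed, the last term is at most $1/\bar\rho$, and each earlier term is at most $1/\rho_{t+1}-1/\rho_t$ with $\rho_{t+1}>\bar\rho$. Using $\mu\le K$ and~\eqref{eq:sigma},
\[
c_S(S_{t_\star})\le17\Theta\mu+4\chi^2\Big(17\Theta\mu+\frac{2Q^2\Theta^2}{\bar\rho}\Big)
\le K\Theta\Big(85\chi^2+\frac{\chi^2Q^2}{2\sigma}\Big)\le\sigma K\Theta .
\]
The set $S_{t_\star}$ belongs to $\cU_j$, and $\len_K(u,v,S_{t_\star})\le\sigma\Theta+K\bar\rho=17\sigma^j\ell(a)$.

\emph{Part (b).} There are $\log_2(\sigma D)=Q/34$ doublings from $\mu$ to $\mu_j$. By~\eqref{eq:C2} and part (a), each changes $x_K(u,v)$ by at most $17\eta\sigma^j\ell(a)$. This proves~\eqref{eq:b2}. Adding~\eqref{eq:lower} and using $\sigma\ge2$ proves~\eqref{eq:b1}.
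\end{proof}

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

We first treat circulations with a bounded range of values.

\begin{lemma}\label{lem:circ}
In the setting of Appendix~\ref{app:cables}, let $z$ be a circulation with entries in $\kappa\{-m,\dots,m\}$, such that $\|z\|_r^2\le k$ and $c_S(\operatorname{supp}z)\le k$. Let scalar potentials on the scales in $[\mu_0,\mu_h]$ be $\eta$-compatible with $f$ relative to $(S,\cU_h)$. Then
\[
|\ip fz|\le\eta\,Qh^2D(\sigma\gamma^2)^h\,k .
\]
\end{lemma}

\begin{proof}
Expand each $|z_e|/\kappa$ in base $D$. This gives $z=\sum_{j<h}z^{(j)}$, where $z^{(j)}_e$ has the sign of $z_e$ and $|z^{(j)}_e|\in K_j\{0,\dots,D-1\}$. Put $\vd_j=\mA^\T\sum_{i\le j}z^{(i)}$ and $\vd_{-1}=0$. Since $z$ is a circulation, $\vd_j=-\mA^\T\sum_{i>j}z^{(i)}$. So the entries of $\vd_j$ are multiples of $K_{j+1}$, and $\vd_{h-1}=0$.

\emph{Regrouping into cables.} Let $\mathcal W_j$ contain, for each edge $e$, exactly $|z_e^{(j)}|/K_j$ wires of level $j$, oriented along $z_e$. We construct families $\mathcal B_j$ of bundles of level $j$, with $\mathcal B_0=\emptyset$, such that
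\[
K_j\sum_{a\in\mathcal B_j}\ve_{u_av_a}=\vd_{j-1}.
\]
Given $\mathcal B_j$, put $\mathcal H_j=\mathcal W_j\cup\mathcal B_j$. View $\mathcal H_j$ as a multigraph on $N$ in which every cable has capacity $K_j$. Saturating every cable in its own direction routes $\vd_j$. Apply Fact~\ref{fact:racke} to each component of this multigraph. The unique flow that routes $\vd_j$ in the resulting trees respects their capacities, and its values are multiples of $K_{j+1}$. Decompose it into leaf-to-leaf paths of value $K_{j+1}$ that follow its direction.

The endpoint pairs of these paths, each with demand $K_{j+1}$, form a multicommodity demand that is routable in the trees. So it is routable in $\mathcal H_j$ with capacities $\gamma K_j$. Dividing the flow of each commodity by $K_{j+1}$ gives a bundle $a$ with coefficients $t_b^a$. These bundles form $\mathcal B_{j+1}$, and
\begin{equation}\label{eq:cong}
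K_{j+1}\sum_{a\in\mathcal B_{j+1}}|t_b^a|\le\gamma K_j\qquad\text{for all }b\in\mathcal H_j .
\end{equation}

\emph{Total length.} Let $y_j=K_j\sum_{a\in\mathcal H_j}|F^a|$, with absolute values taken entrywise. By~\eqref{eq:cong}, $y_j\le\gamma y_{j-1}+|z^{(j)}|$, and so $y_j\le\gamma^j|z|$. Hence
\[
\sum_{a\in\mathcal H_j}\|K_jF^a\|_r^2\le\|y_j\|_r^2\le\gamma^{2j}k .
\]
Let $V_j=K_j\sum_{a\in\mathcal H_j}\ell(a)$ and $V_{-1}=0$. The definition of length and~\eqref{eq:cong} give $V_j\le(D-1)k+\gamma V_{j-1}+\gamma^{2j}k$. By induction, $V_j\le(j+1)\gamma^{2j}Dk$.

\emph{Telescoping.} We have $z=\sum_jK_j\sum_{a\in\mathcal W_j}F^a$. By~\eqref{eq:b1}, $\ip fz$ differs by at most $\eta Q\sum_j\sigma^jK_j\sum_{a\in\mathcal W_j}\ell(a)$ from
\[
\sum_{j=0}^{h-1}(\vd_j-\vd_{j-1})^\T x_{\mu_j}
=\sum_{j=1}^{h-1}\vd_{j-1}^\T(x_{\mu_{j-1}}-x_{\mu_j})
=\sum_{j=1}^{h-1}K_j\sum_{a\in\mathcal B_j}\big(x_{\mu_{j-1}}(u_a,v_a)-x_{\mu_j}(u_a,v_a)\big).
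\]
Bounding the last sum by~\eqref{eq:b2} gives $|\ip fz|\le\eta Q\sum_{j<h}\sigma^jV_j$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $g=\gain_{\vd\vd^\T}(B)$, and assume $g>0$. Put $z=\sqrt{k/g}\,(f-f^{S\cup B})$, a circulation on $S\cup B$. By Lemma~\ref{lem:cs},
\[
\|z\|_r^2=k,\qquad\ip fz=\sqrt{kg},\qquad|\ip f{z'}|\le\sqrt g\,\|z'\|_r
\]
for every circulation $z'$ on $S\cup B$.

Decompose $z$ into at most $m$ cycle flows that agree with it in sign. Their values are at most $\sqrt k$, because $r_e\ge1$. Expand each value in binary, and collect the terms that belong to each power of two $\kappa\le\sqrt k$. This gives $z=\sum_\kappa z_\kappa$. Each $z_\kappa$ is a circulation with entries in $\kappa\{-m,\dots,m\}$, and $|z_\kappa|\le|z|$ entrywise.

Let $\kappa_0=\sqrt k/(4m\sqrt{mW})$. The sum of the terms with $\kappa<\kappa_0$ has entries at most $2m\kappa_0$ in absolute value. Its norm is thus at most $\sqrt k/2$, and it contributes at most $\sqrt{kg}/2$ to $\ip fz$. There are $O(\log(mW))$ other values of $\kappa$. For each of them, the powers of two in $[\kappa,(\sigma D)^h\kappa]$ lie in $\cK(k)$, so Lemma~\ref{lem:circ} applies to $z_\kappa$. Therefore
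\[
\tfrac12\sqrt{kg}\le O(\log(mW))\cdot\eta\,Qh^2D(\sigma\gamma^2)^h\,k .
\]
Both $\log D$ and $h\log(\sigma\gamma^2)$ are $O(\sqrt{\log m\log\log m})$. Squaring completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}

\begin{proof}
If $c_S(B)=0$, then $B\subseteq S$ and the gain is zero. So let $k=c_S(B)\ge1$. Lemma~\ref{lem:search} gives $\R^q$-valued potentials that are $\chi\sqrt\delta$-compatible with $f^S$.

Let $\xi$ be a standard Gaussian vector in $\R^q$. The demand $\vd=\mZ\xi$ has the scalar electrical flow $(\xi^\T f_e^S)_e$ on $S$. Let $\eta_\xi$ be the least $\eta$ for which the scalar potentials $(\xi^\T x_K)_{K\in\cK(k)}$ are $\eta$-compatible with this flow. By~\eqref{eq:C1} and~\eqref{eq:C2}, $\eta_\xi$ is the largest absolute value of $J\le(m+n^2)|\cK(k)|$ centered Gaussian variables, each of variance at most $\chi^2\delta$.

A standard Gaussian $\zeta$ has $\E e^{\zeta^2/4}=\sqrt2$. Jensen's inequality then gives $\E\eta_\xi^2\le4\ln(2J)\chi^2\delta$, with no need for independence. Since $\E\vd\vd^\T=\mSig$ and the gain is linear in $\mSig$, Lemma~\ref{lem:scalar} gives
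\[
\gain_{\mSig}(B)=\E\gain_{\vd\vd^\T}(B)\le\Lambda_1k\,\E\eta_\xi^2\le4\ln(2J)\chi^2\Lambda_1\,\delta k .
\]
Finally, $\ln(2J)=O(\log(mW))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}\label{app:round}

\begin{proof}
The matrix $\mX$ is invertible on $\vone^\perp$. Put $\mY_S=\mX^{\dagger/2}\mL_S^\dagger\mX^{\dagger/2}$. Then
\[
\Psi(S)=\tr\mY_S^p=\phi_{\mSig}(S),\qquad\mSig=\mX^{\dagger/2}\mY_S^{p-1}\mX^{\dagger/2}\succeq0 .
\]
Also $p\ge2$ and $n^{1/p}\le e^{\alpha/3}\le1+\alpha/2$. Since $\Psi(E)\le n\le(1+\alpha)^p$, the loop is entered only with $S\ne E$. It runs at most $m$ times, on rational matrices of polynomial size. If it ends, then all eigenvalues of $\mY_S$ are at most $1+\alpha$, which means $\mL_S^\dagger\preceq(1+\alpha)\mX$.

\emph{Separation.} Inside the loop, H\"older's inequality gives
\[
\tr(\mSig\mX)=\tr\mY_S^{p-1}\le n^{1/p}\Psi(S)^{1-1/p}\le\frac{1+\alpha/2}{1+\alpha}\Psi(S)\le\Big(1-\frac\alpha4\Big)\Psi(S).
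\]
By Theorem~\ref{thm:block}, every configuration $S_\star$ satisfies
\[
\phi_{\mSig}(S_\star)\ge\phi_{\mSig}(S\cup S_\star)\ge\Psi(S)-\Lambda_0\delta\,c(S_\star).
\]
If $\Lambda_0\delta k<\alpha\Psi(S)/4$, taking expectations over a $k$-policy gives outcome (ii).

\emph{Progress.} Otherwise $k>0$. Let $\mY'=\mY_{S\cup B}\preceq\mY_S$, with eigenvalues $y_i$ and orthonormal eigenvectors $\bm v_i$. By Jensen's inequality, $\bm v_i^\T\mY_S^{p-1}\bm v_i\ge(\bm v_i^\T\mY_S\bm v_i)^{p-1}\ge y_i^{p-1}$. Hence
\[
\Psi(S\cup B)\le\tr(\mY_S^{p-1}\mY')=\phi_{\mSig}(S\cup B)=\Psi(S)-\delta\,c_S(B)
\le\Psi(S)\Big(1-\frac{\alpha\,c_S(B)}{4\Lambda_0k}\Big).
\]
Since $\Psi$ stays positive, each block costs at most $4\Lambda_0k/\alpha$. Since $\Psi>1$ before the last block, the earlier blocks cost at most $(4\Lambda_0k/\alpha)\ln\Psi(T)$ in total. By~\eqref{eq:range}, $\Psi(T)\le n(mnW)^p$. Together with $c(T)\le k$, this gives $c(S)=O(\Lambda_0k\log n\log(mW)/\alpha^2)$.
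\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:apps}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k<c(T)$, there is no $k$-policy. Otherwise put $\alpha'=\alpha/3$. Suppose that a $k$-policy has $\mX_\star=\E\mL_{S_\star}^\dagger\in\cC$, and let
\[
\mathcal X=\{\mX:\ \mX_\star\preceq\mX\preceq(1+\alpha')\mX_\star\}.
\]
The eigenvalues of $\mX_\star$ on $\vone^\perp$ lie in $[1/(2m),n^2W]$. So in the Frobenius norm, $\mathcal X$ contains a ball of radius $\alpha'/(4m)$ and lies within distance $2n^3W$ of the origin. Run the central-cut ellipsoid method~\cite[Section~3.2]{GLS}, and treat each center $\mX$ as follows.
\begin{enumerate}
\item If $\mX\not\succeq\mL_E^\dagger$, a vector $\vd$ with $\vd^\T\mX\vd<\vd^\T\mL_E^\dagger\vd$ separates $\mX$ from $\mathcal X$.
\item If $\mX\notin(1+\alpha')\cC$, the oracle for $\cC$ separates $\mX$ from $\mathcal X$. This is because $\mathcal X\subseteq(1+\alpha')\cC$, by downward closure.
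\item Otherwise call $\textsc{Round}(\mX,k,\alpha')$. Outcome (ii) separates $\mX$ from $\mathcal X$. In outcome (i), $\mL_S^\dagger\in(1+\alpha')^2\cC\subseteq(1+\alpha)\cC$, and we return $S$.
\end{enumerate}
After a polynomial number of cuts, known in advance, the ellipsoid has smaller volume than the inner ball. So outcome (i) must occur before then. If it does not, no such policy exists.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
The configuration $S_\star$ is itself a $k$-policy. For $\mM\succeq0$ and $\mX=\mL_S^\dagger$, the condition $\mL_S\succeq\mM$ is equivalent to $\mM\mX\mM\preceq\mM$. A lower bound on $\lambda_2$ is the case where $\mM$ is a multiple of the projection onto $\vone^\perp$. Conditions of this form, and conditions $\tr(\mSig\mX)\le\theta$, define specifications. So do intersections of polynomially many of them. This proves item~4.

In items 1--3, the objective ($1/\lambda_2$ or a congestion) at $S_\star$ is within a factor $mnW$ of its value at $E$, by~\eqref{eq:range}. Try thresholds covering this range in increasing powers of $1+\alpha/3$. Run Theorem~\ref{thm:main} with accuracy $\alpha/3$ for each, and keep the first configuration returned.
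\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

A \emph{label cover} instance consists of a biregular bipartite graph $(X,Y,F)$, label sets $\Omega_X,\Omega_Y$, and a map $\pi_{xy}:\Omega_X\to\Omega_Y$ for each $xy\in F$. A labeling satisfies $xy$ if $\pi_{xy}$ maps the label of $x$ to the label of $y$.

\begin{fact}[\cite{ALMSS,Raz}; see~\cite{Feige} for regularity]\label{fact:lc}
From a 3-CNF formula of size $\nu$ and an integer $j\ge1$, one can build a label cover instance in time $\nu^{O(j)}$ with the following properties. If the formula is satisfiable, some labeling satisfies all of $F$. Otherwise no labeling satisfies more than a fraction $2^{-j}$ of $F$.
\end{fact}

In this section $h\ge2$ is a free parameter. We take $j=16(h+2)$ and write $\omega=2^{-j}$.

\paragraph{The recursive network.}
We build networks $\cN_0,\dots,\cN_h$ with terminals $s,t$ and integer resistances. The network $\cN_0$ is one edge of resistance $1$. The network $\cN_{i+1}$ has nodes $s,s',t$, the elements of $X\cup Y$, and all pairs $(x,a)\in X\times\Omega_X$ and $(y,b)\in Y\times\Omega_Y$. They are joined by:
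\begin{itemize}
\item an edge $ss'$ of resistance $1$;
\item edges of resistance $|X|$ from $s'$ to each $x$, and from each $x$ to each $(x,a)$;
\item edges of resistance $|Y|$ from $t$ to each $y$, and from each $y$ to each $(y,b)$;
\item for each $xy\in F$ and $a\in\Omega_X$, a copy of $\cN_i$ with terminals $(x,a)$ and $(y,\pi_{xy}(a))$, with all its resistances multiplied by $|F|$.
\end{itemize}
The \emph{price} of a flow is its \emph{charge} $\sum_{e:f_e\ne0}1/r_e$ plus its energy $\sum_er_ef_e^2$. Let $\Pi_i(\xi)$ be the least price of an $s$--$t$ flow of value $\xi$ in $\cN_i$. In a scaled copy the least price is $\Pi_i(|F|\xi)/|F|$.

\begin{lemma}\label{lem:gap}
If the formula is satisfiable, then $\cN_h$ has a unit flow whose charge and energy both equal $5h+1$. Otherwise $\Pi_i(\xi)\ge2^{i+1}|\xi|$ for all $\xi$ and all $i\le h$.
\end{lemma}

\begin{proof}
Given a labeling that satisfies $F$, send $1/|F|$ through the copy that it selects for each $xy\in F$, and continue recursively. By biregularity, each $x$ carries $1/|X|$ and each $y$ carries $1/|Y|$. Each of the five layers of ordinary edges contributes $1$ to the charge and $1$ to the energy. The copies together contribute as much as the unit flow in $\cN_i$. This proves the first claim.

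For the second, note that $\Pi_i(\xi)\ge1+\xi^2\ge2|\xi|$ for $\xi\ne0$ and every $i$, because of the edge at $s$. This settles $i=0$. Assume the claim for some $i<h$, and put $\theta=2^{i+1}$. Suppose that a flow of value $\xi>0$ in $\cN_{i+1}$ has price $P<2\theta\xi$. From $1+\xi^2\le P$ we get
\[
1/(2\theta)<\xi<2\theta,\qquad P<4\theta^2 .
\]

View each copy as one edge. A copy that carries $\zeta$ has price at least $\theta|\zeta|$, and also at least $|F|\zeta^2$. Decompose the flow into simple $s$--$t$ paths and cycles that agree with it in sign. Each path uses an odd number of copies. If the paths that use exactly one copy carry $\xi_1$ in total, then $\theta(\xi_1+3(\xi-\xi_1))\le P<2\theta\xi$. So
\begin{equation}\label{eq:direct}
\xi_1>\xi/2>1/(4\theta).
\end{equation}
Each such path has the form $s,s',x,(x,a),(y,\pi_{xy}(a)),y,t$.

Let the \emph{list} of $x$ be the set of labels $a$ for which the edge from $x$ to $(x,a)$ carries flow. Define lists on $Y$ in the same way. Call a node \emph{heavy} if its list has more than $J=2^{12}\theta^6$ labels. The charge is at most $P$, so at most $P|X|/J$ nodes of $X$ are heavy. The energy is at most $P$, so by Cauchy--Schwarz the edges from $s'$ to these nodes carry at most
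\[
\sqrt{(P|X|/J)(P/|X|)}=P/\sqrt J<1/(16\theta)
\]
in total. The same bound holds for $Y$.

Every other path counted in $\xi_1$ uses a copy $(xy,a)$ for which $x$ and $y$ are not heavy and the labels $a$ and $\pi_{xy}(a)$ are in their lists. Choose a uniformly random label from each nonempty list, independently. Each such copy has both its labels chosen with probability at least $J^{-2}$. So there are at most $J^2\omega|F|$ such copies. By Cauchy--Schwarz, and since $\sqrt\omega\le(4\theta)^{-8}$, they carry at most
\[
\sqrt{(J^2\omega|F|)(P/|F|)}<2^{13}\theta^7\sqrt\omega\le1/(8\theta).
\]
Altogether $\xi_1<1/(4\theta)$, which contradicts~\eqref{eq:direct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{An unweighted instance.} The integer $H=(|X||Y||F|)^h$ is a multiple of every resistance in $\cN_h$. Replace each edge $e$ of $\cN_h$ by a path of $Hr_e$ unit edges. Let $H/r_e$ of them cost one, and let the rest be free. The free edges form a forest on the resulting $n_1$ nodes. Add a node $o$, and join it to one node of each component of this forest by a free path of $n_12^hH$ edges. Let $n_2$ be the number of nodes now. Finally, attach $M=n_2^2$ leaves to $s$ and $M$ leaves to $t$ by free edges.

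The free edges now form a spanning tree, and the instance is built in time $\nu^{O(h^2)}$. Put $k=(5h+1)H$. If the formula is satisfiable, Lemma~\ref{lem:gap} gives a configuration of cost $k$ with $\rho_{st}\le k$.

Suppose that it is unsatisfiable, and let $c(S)\le2^hH$. The edges of $\cN_h$ whose paths are fully closed have total charge at most $2^h$. By Lemma~\ref{lem:gap}, every unit flow on them has energy at least $2^h$. So without the paths to $o$, the $s$--$t$ conductance of $S$ is at most $1/(2^hH)$. Take a potential with values in $[0,1]$ that attains this conductance in Dirichlet's principle. Extend it linearly along the paths to $o$, with value $0$ at $o$. This adds at most $1/(2^hH)$ to its energy. Hence $\rho_{st}(S)\ge2^{h-1}H$.

\emph{The other objectives.} For every configuration,
\begin{equation}\label{eq:sandwich}
\frac M2\,\rho_{st}(S)\le\frac1{\lambda_2(\mL_S)}\le\tr\mL_S^\dagger\le\frac M2\big(\rho_{st}(S)+7\big).
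\end{equation}
For the first inequality, take the demand that is $+1$ on the new leaves at $s$ and $-1$ on those at $t$. Its squared norm is $2M$, and its congestion is at least $M^2\rho_{st}$. For the last, use $n\tr\mL_S^\dagger=\sum_{u<v}\rho_{uv}$ and $2M\le n\le3M$. Pairs of new leaves on opposite sides contribute $M^2(\rho_{st}+2)$. Pairs on the same side contribute at most $2M^2$. The remaining pairs contribute at most $n_2\cdot n\cdot n_2\le3M^2$.

\emph{The gap.} Let $\beta\le\beta_h=2^{h-2}/(5h+1)$, and run a $\beta$-bicriteria approximation for any of the three objectives. Its output $S$ costs at most $2^hH$. If the formula is satisfiable, then~\eqref{eq:sandwich} and $k>7$ give
\[
\rho_{st}(S)\le\beta(k+7)<2\beta_hk=2^{h-1}H .
\]
So $\rho_{st}(S)$ decides satisfiability. Since $\beta_h\to\infty$, taking $h$ constant proves the first claim.

For the second, take $h=\lceil\nu^{1/3}\rceil$. Then $\log m=O(h^2\log h)$, so $\sqrt{\log m/\log\log m}=O(h)$. For a small enough $c_0$ and all large $\nu$, we get $\exp(c_0\sqrt{\log m/\log\log m})\le\beta_h$. A polynomial-time algorithm would then decide satisfiability in time $2^{O(\nu^{2/3}\log\nu)}=2^{o(\nu)}$. By the sparsification lemma~\cite{IPZ}, this contradicts ETH.
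\end{proof}

\end{document}
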